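\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{kor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\cG}{\mathscr G}
\newcommand{\cK}{\mathscr K}
\newcommand{\ind}{\mathbf 1}

\begin{document}
\title{Exact Finite-Sample Minimax Robust Hypothesis Testing for Curved Uncertainty Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Asymptotic theory is known to identify the finite-sample minimax robust test when one pair of distributions is least favorable for all sample sizes and priors. This paper treats uncertainty classes that need not contain such a pair. Under single-letter boundedness, curvature and nonlattice conditions, it is proven that the minimax problem has an exact saddle point at every sufficiently large sample size. The least favorable distributions are unique, the minimax test is their likelihood ratio test, and for a fixed prior they lie within $o(n^{-1/2})$ of the asymptotic solution. The conclusion holds, with no lattice restriction, for all disjoint Kullback--Leibler, $\alpha$-divergence and other smooth divergence neighborhoods of nominal distributions with a bounded log-likelihood ratio. Conversely, it is shown that a flat boundary can rule out a saddle point at every large sample size, even though the asymptotic solution is unique.
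\end{abstract}

\section{Introduction}
A robust detector must decide between two hypotheses whose distributions are only known to lie in classes $\cG_0$ and $\cG_1$. The problem is completely solved once least favorable distributions (LFDs) are found, that is, a pair whose likelihood ratio test performs worst at that very pair. No other test can then have a smaller worst-case error probability.

For one observation and convex compact classes, LFDs are supplied by the minimax theorem. For $n\ge2$ independent and identically distributed (i.i.d.) observations this argument fails, because the set of product measures is not convex. The minimax theorem then yields only mixtures of product measures. The classical remedy is a stochastic ordering condition, which makes one pair least favorable for every $n$. Divergence neighborhoods generally violate this condition, and for them one has had to choose between single-sample optimality and optimality of the error exponent. The purpose of this paper is to show that exact finite-sample optimality is available as well.

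\subsection{Related work}
Huber introduced the stochastic ordering condition and verified it for contamination and total variation neighborhoods \cite{huber}. It also holds for $2$-alternating capacities \cite{hs} and band models \cite{kassam,bands}; see \cite{survey} for a survey. For divergence neighborhoods, saddle points with one observation were obtained by Levy \cite{levy} and by G\"ul and Zoubir \cite{gz16,gz17}, and were related to band models in \cite{fzp18}. Asymptotically minimax robust (AMR) tests are obtained by maximizing the $u$-affinity
\[
D_u(G_0,G_1)=\int_\Omega g_1^ug_0^{1-u}\,d\mu
\]
over the classes and minimizing over $u$ \cite{gulamr}. Near-optimal tests based on affinity maximization appear in \cite{gjn}.

The closest earlier result is due to G\"ul \cite[Theorem~II.7]{gul}. It states that the AMR pair is the finite-sample minimax robust (FMR) pair, provided that an FMR pair exists and the maximizer of the affinity is unique. G\"ul later showed that an FMR pair may fail to exist even if one pair maximizes all $u$-affinities \cite{gulsep}. For compact convex classes with full support on a finite alphabet, Vera-Sig\"uenza and Esposito \cite{ve} determined the minimax Neyman--Pearson error at exponentially small levels up to a constant factor. Their exact reduction to a single pair again assumes stochastic ordering. None of these works gives an exact saddle point for several observations when that ordering fails.

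The proofs below use the exponential tilting of Bahadur and Ranga Rao \cite{br} and the Fourier method for local limit theorems \cite{stone,petrov}. An approximation of the error probabilities does not by itself give a saddle point, since competing distributions may be arbitrarily close to the candidate. The new ingredient is an inequality whose error term vanishes quadratically at the candidate (Lemma~\ref{lem:tangent}).

\subsection{Summary of the paper and its contributions}
\begin{enumerate}
\item The existence hypothesis of \cite[Theorem~II.7]{gul} is replaced by conditions on a single observation. Under these conditions, exact LFDs exist and are unique for every large $n$, and they converge to the AMR pair (Theorem~\ref{thm:main}). This is the main result. When an FMR pair does exist, the uniqueness hypothesis is shown to be unnecessary (Proposition~\ref{prop:fmr}).
\item Exact LFDs are obtained for all disjoint smooth divergence neighborhoods with a bounded nominal log-likelihood ratio, on an arbitrary sample space (Theorem~\ref{thm:div}). These classes have no FMR pair once the nominal likelihood ratio takes three values (Remark~\ref{rem:nofmr}).
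\item It is proven that neither the curvature condition nor the restriction to large $n$ can be omitted (Theorem~\ref{thm:flat} and Corollary~\ref{kor:n0}).
\end{enumerate}

\subsection{Outline of the paper}
Section~\ref{sec:general} contains the general theorem. Divergence neighborhoods are treated in Section~\ref{sec:div} and flat classes in Section~\ref{sec:flat}. Section~\ref{sec:concl} concludes the paper. The limit estimates are proven in the appendices.

\subsection{Notations}
All distributions have densities with respect to a probability measure $\mu$ on $\Omega$. Densities are denoted by the corresponding lower case letters, and identities between them hold $\mu$-a.e. For a possibly complex measure $G$, the symbols $G[a]$, $aG$, $G^n$ and $\|G\|$ denote the integral $\int a\,dG$, the measure $a\,dG$, the $n$-fold product and the total variation norm. The Hellinger distance is $H(G,G')=\|\sqrt g-\sqrt{g'}\|_{L^2(\mu)}$, so that $\|G-G'\|\le2H(G,G')$. A function is \emph{lattice} if its values lie a.e.\ in some set $x_0+\tau\mathbb Z$. Finally, $x_n\asymp y_n$ means that $x_n/y_n$ is eventually bounded away from $0$ and $\infty$.

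\section{From Asymptotic Solutions to Exact Saddle Points}\label{sec:general}
Under $\mathcal H_j$, $j\in\{0,1\}$, let $Y_1,\dots,Y_n$ be i.i.d.\ with an unknown distribution $G_j\in\cG_j$. For a decision rule $\delta:\Omega^n\to[0,1]$ and priors $\pi_0,\pi_1>0$, the error probability and the Bayes error are
\begin{align*}
P_E(\delta,G_0,G_1)&=\pi_0G_0^n[\delta]+\pi_1G_1^n[1-\delta],\\
B_n(G_0,G_1)&=\min_\delta P_E(\delta,G_0,G_1)=\int\min\{\pi_0g_0^{\otimes n},\pi_1g_1^{\otimes n}\}\,d\mu^n.
\end{align*}
The priors may depend on $n$. The normalized threshold is $t_n=n^{-1}\log(\pi_0/\pi_1)$.

\subsection{Minimax Robustness Concepts}
\subsubsection{Exact minimax robustness}
\begin{defn}[Saddle point]
A rule $\hat\delta$ and a pair $(\hat G_0,\hat G_1)\in\cG_0\times\cG_1$ form a \emph{saddle point} at sample size $n$ if
\[
P_E(\hat\delta,G_0,G_1)\le P_E(\hat\delta,\hat G_0,\hat G_1)\le P_E(\delta,\hat G_0,\hat G_1)
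\]
for all $\delta$ and all $(G_0,G_1)\in\cG_0\times\cG_1$. The distributions $\hat G_0,\hat G_1$ are then called LFDs.
\end{defn}
The second inequality says that $\hat\delta$ compares $n^{-1}\sum_k\log(\hat g_1/\hat g_0)(Y_k)$ with $t_n$, with a possibly data-dependent randomization on ties. The set of rules is weak$^*$ compact, so a minimax rule always exists. Hence a saddle point exists if and only if $B_n$ attains its supremum and
\begin{equation}\label{eq:value}
\min_\delta\sup_{\cG_0\times\cG_1}P_E(\delta,G_0,G_1)=\max_{\cG_0\times\cG_1}B_n(G_0,G_1).
\end{equation}
In that case the LFDs are exactly the maximizers of $B_n$.

\subsubsection{Finite-sample minimax robustness}
A pair is called \emph{FMR} if it consists of LFDs for every $n$ and all priors. A pair satisfying Huber's stochastic ordering inequalities, as required in \cite{gul}, has this property \cite{huber}.

Call $(G_0',G_1')$ \emph{harder} than $(G_0,G_1)$ if
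\begin{equation}\label{eq:harder}
\int\min\{sg_0',g_1'\}\,d\mu\ge\int\min\{sg_0,g_1\}\,d\mu\qquad\text{for all }s>0.
\end{equation}
This is the Blackwell order. Replacing one coordinate at a time shows that passing to a harder pair does not decrease $B_n$, for any $n$ and any priors. The same holds for $D_u$, $0<u<1$, because
\begin{equation}\label{eq:mix}
x_0^{1-u}x_1^u=u(1-u)\int_0^\infty\min\{sx_0,x_1\}\,s^{u-2}\,ds.
\end{equation}

\subsubsection{Asymptotic minimax robustness}
The first assumption says that nothing is lost by considering bounded densities. The classes themselves may contain unbounded or vanishing densities.

\begin{assumption}[Bounded reduction]\label{asm:bounded}
The classes are nonempty, convex, disjoint and closed in $L^1(\mu)$. There is $M<\infty$ such that, with $\cK_j=\{G\in\cG_j:1/M\le g\le M\}$, every pair in $\cG_0\times\cG_1$ admits a harder pair in $\cK_0\times\cK_1$.
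\end{assumption}

The sets $\cK_j$ are weakly compact in $L^2(\mu)$, and $D_u$ is concave and weakly upper semicontinuous on their product. In particular $\max D_{1/2}<1$. Since $D_{\rm KL}\ge-2\log D_{1/2}$, the interval
\[
T=\Big(-\inf_{\cG_0\times\cG_1}D_{\rm KL}(G_0,G_1),\ \inf_{\cG_0\times\cG_1}D_{\rm KL}(G_1,G_0)\Big)
\]
contains $0$. Fix $t\in T$. Sion's theorem \cite{sion} on $\cK_0\times\cK_1$ and Assumption~\ref{asm:bounded} give $(\bar G_0,\bar G_1)\in\cK_0\times\cK_1$ and $u\in[0,1]$ such that
\begin{equation}\label{eq:amr}
e^{-ut}D_u(G_0,G_1)\le e^{-ut}D_u(\bar G_0,\bar G_1)\le e^{-vt}D_v(\bar G_0,\bar G_1)
\end{equation}
for all $(G_0,G_1)\in\cG_0\times\cG_1$ and $v\in[0,1]$. The derivatives at $v=0$ and $v=1$ show that $0<u<1$. This is the \emph{AMR solution at threshold $t$}. The case $t=0$ is the one considered in \cite{gul}. Put
\[
\bar D=D_u(\bar G_0,\bar G_1),\qquad \bar X=\log\frac{\bar g_1}{\bar g_0}-t,\qquad
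\bar r=\frac{\bar g_0^{1-u}\bar g_1^u}{\bar D},\qquad \bar a_j=\frac{\bar r}{\bar g_j}\propto e^{(u-j)\bar X},
\]
and $\sigma^2=\bar R[\bar X^2]>0$. The first-order conditions for \eqref{eq:amr} are
\begin{equation}\label{eq:foc}
\bar R[\bar X]=0,\qquad G[\bar a_j]\le1=\bar G_j[\bar a_j]\quad\text{for all }G\in\cG_j.
\end{equation}
Thus $\bar a_j$ defines a supporting hyperplane of $\cG_j$. The second assumption requires the class to bend away from this hyperplane and from nearby ones.

\begin{assumption}[Curvature]\label{asm:curved}
There are $\kappa,\eta>0$ with the following property for $j=0,1$. If $a$ is bounded, $\|a-\bar a_j\|_{L^1(\mu)}\le\eta$, and $P\in\cK_j$ maximizes $G[a]$ over $G\in\cG_j$, then
\[
G[a]\le P[a]-\kappa H^2(G,P)\qquad\text{for all }G\in\cG_j.
\]
\end{assumption}

Taking $a=\bar a_j$ and using H\"older's inequality gives
\begin{equation}\label{eq:growth}
\frac{D_u(G_0,G_1)}{\bar D}\le G_0[\bar a_0]^{1-u}G_1[\bar a_1]^u\le e^{-\kappa(1-u)H^2(G_0,\bar G_0)-\kappa uH^2(G_1,\bar G_1)}.
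\end{equation}
The AMR pair is therefore unique.

\subsection{Relations Between Exact and Asymptotic Minimax Robustness}
The uniqueness hypothesis of \cite[Theorem~II.7]{gul} is easily removed. For classes generated by capacities, the following observation goes back to \cite[Section~6]{hs}.

\begin{prop}\label{prop:fmr}
Let $\cG_0,\cG_1$ be arbitrary classes that admit an FMR pair. Then, for each $u\in(0,1)$, the FMR pairs are exactly the maximizers of $D_u$.
\end{prop}
\begin{IEEEproof}
The case $n=1$ shows that an FMR pair is harder than every pair, so it maximizes $D_u$. By \eqref{eq:mix} and continuity in $s$, any other maximizer has the same integrals \eqref{eq:harder} for all $s$. It therefore maximizes $B_n$ for all $n$ and all priors, and \eqref{eq:value} holds in each case.
\end{IEEEproof}

The main theorem does not assume that an FMR pair exists.

\begin{thm}[AMR implies exact minimax robustness for large $n$]\label{thm:main}
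Let Assumption~\ref{asm:bounded} hold and let $t\in T$. Suppose that Assumption~\ref{asm:curved} holds at $t$ and that $\bar X$ is not lattice. Then there are $n_0$ and $\eta_0>0$ such that the following statements hold.
\begin{enumerate}
\item For every $n\ge n_0$ and all priors with $|t_n-t|\le\eta_0$, a saddle point exists, and its LFDs $(\hat G_{0,n},\hat G_{1,n})$ are unique.
\item If $t_n\to t$, then $H(\hat G_{j,n},\bar G_j)\to0$.
\item If $t_n=t+O(1/n)$, as is the case for $t=0$ and fixed priors, then
\begin{equation}\label{eq:rate}
H(\hat G_{j,n},\bar G_j)=o(n^{-1/2})\qquad\text{and}\qquad\|\hat G_{j,n}^n-\bar G_j^n\|\to0.
\end{equation}
\end{enumerate}
\end{thm}

\subsection{Construction of the Saddle Point}
To avoid ties, the threshold is first smoothed. For $0<\varepsilon\le1/n$ let
\begin{gather*}
\chi_0(s)=\frac1\varepsilon\int_0^\varepsilon e^z\ind\{z<s\}\,dz,\qquad
\chi_1(s)=\frac1\varepsilon\int_0^\varepsilon\ind\{z\ge s\}\,dz,\\
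\Psi(x_0,x_1)=\frac1\varepsilon\int_0^\varepsilon\min\{e^zx_0,x_1\}\,dz=\min_s\{x_0\chi_0(s)+x_1\chi_1(s)\}.
\end{gather*}
The function $\Psi$ is Lipschitz. For positive arguments the minimum is attained at $s=\log(x_1/x_0)$, and $\partial\Psi/\partial x_j=\chi_j(s)$ for this $s$. Define
\begin{equation}\label{eq:smooth}
B_n^\varepsilon(G_0,G_1)=\int\Psi(\pi_0g_0^{\otimes n},\pi_1g_1^{\otimes n})\,d\mu^n
=\min_{S:\Omega^n\to\mathbb R}\sum_j\pi_jG_j^n[\chi_j(S)].
\end{equation}
Then $B_n\le B_n^\varepsilon\le e^\varepsilon B_n$, and passing to a harder pair does not decrease $B_n^\varepsilon$.

The map $g\mapsto g^{\otimes n}$ is weakly continuous on bounded subsets of $L^2(\mu)$, since product functions span a dense subspace of $L^2(\mu^n)$. On $\cK_0\times\cK_1$, both $B_n$ and $B_n^\varepsilon$ are thus infima of weakly continuous functions. By Assumption~\ref{asm:bounded}, each attains its supremum over $\cG_0\times\cG_1$ at a point of $\cK_0\times\cK_1$.

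Let $(P_0,P_1)\in\cK_0\times\cK_1$ maximize $B_n^\varepsilon$. Put
\begin{gather*}
X_n=\log\frac{p_1}{p_0}-t_n,\qquad S_n=\sum_{k=1}^nX_n(Y_k),\qquad E_j(G)=\pi_jG^n[\chi_j(S_n)],\\
a_j(y)=\frac{P_j^n[\chi_j(S_n)\mid Y_1=y]}{P_j^n[\chi_j(S_n)]}.
\end{gather*}
The dependence of $P_j$, $E_j$ and $a_j$ on $n$, $\varepsilon$ and the priors is suppressed. For $t_n\in T$ the function $X_n$ takes both signs, so the denominators are positive. Note that $B_n^\varepsilon(P_0,P_1)=E_0(P_0)+E_1(P_1)$. Differentiating \eqref{eq:smooth} along the segment from $P_j$ to $G$, by dominated convergence, gives
\begin{equation}\label{eq:stat}
G[a_j]\le1=P_j[a_j]\qquad\text{for all }G\in\cG_j.
\end{equation}
So $P_j$ is a stationary point of $E_j$. It remains to show that it is a global maximizer, although $E_j$ is not concave.

An \emph{admissible sequence} consists of sample sizes $n\to\infty$, possibly along a subsequence, priors with $t_n\to t$, numbers $\varepsilon_n\in(0,1/n]$, and maximizers $(P_0,P_1)$ as above. Assumptions~\ref{asm:bounded} and~\ref{asm:curved} are in force in the next two lemmas.

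\begin{lem}[Localization]\label{lem:local}
Along every admissible sequence, $H(P_j,\bar G_j)\to0$. If $t_n=t+O(1/n)$, then $H(P_j,\bar G_j)=o(n^{-1/2})$. This holds whether or not $\bar X$ is lattice.
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:local}.
\end{IEEEproof}

\begin{lem}[Tangent inequality]\label{lem:tangent}
Suppose that $\bar X$ is not lattice. Along every admissible sequence, $a_j\to\bar a_j$ in $L^1(\mu)$ and $E_0(P_0)\asymp E_1(P_1)$. Moreover, there are $\gamma_n\to0$ such that, for large $n$ and every distribution $G$,
\begin{equation}\label{eq:tangent}
E_j(G)\le E_j(P_j)\,G[a_j]^n\exp\{\gamma_nnH^2(G,P_j)\}.
\end{equation}
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:tangent}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Along an admissible sequence, \eqref{eq:stat} and Lemma~\ref{lem:tangent} show that Assumption~\ref{asm:curved} eventually applies to $a_j$ and $P_j$. Thus $G[a_j]\le1-\kappa H^2(G,P_j)$ on $\cG_j$. By the same lemma, for large $n$,
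\begin{equation}\label{eq:global}
E_j(G)\le E_j(P_j)e^{-\kappa nH^2(G,P_j)/2}\quad(G\in\cG_j),\qquad E_j(P_j)\ge\frac1nB_n^\varepsilon(P_0,P_1).
\end{equation}
Consequently there are $n_0$ and $\eta_0$ such that \eqref{eq:global} holds for all $n\ge n_0$, $|t_n-t|\le\eta_0$, $0<\varepsilon\le1/n$ and all maximizers $(P_0,P_1)$. Otherwise the exceptions would contain an admissible sequence.

Fix such an $n$ and such priors, and let $B^*=\max B_n>0$. The rule $\delta^\varepsilon=1-\chi_1(S_n)$ satisfies $\delta^\varepsilon\le\chi_0(S_n)$. Hence, for every $(G_0,G_1)\in\cG_0\times\cG_1$,
\begin{equation}\label{eq:chain}
P_E(\delta^\varepsilon,G_0,G_1)\le\sum_jE_j(P_j)e^{-\kappa nH^2(G_j,P_j)/2}\le\sum_jE_j(P_j)\le e^\varepsilon B^*.
\end{equation}
Letting $\varepsilon\to0$ with $n$ fixed shows that the left side of \eqref{eq:value} is at most $B^*$. The reverse inequality is immediate, so a saddle point exists.

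Let $(\hat G_0,\hat G_1)$ be any maximizer of $B_n$. At this pair the left side of \eqref{eq:chain} is at least $B^*$. Together with the second part of \eqref{eq:global}, this gives
\[
1-e^{-\kappa nH^2(\hat G_j,P_j)/2}\le n(e^\varepsilon-1).
\]
Therefore $P_j\to\hat G_j$ as $\varepsilon\to0$, which proves uniqueness. Finally, choose $\varepsilon_n$ so small that $H(\hat G_{j,n},P_j)\le1/n$. Statements 2) and 3) follow from Lemma~\ref{lem:local} and $H^2(G^n,G'^n)\le nH^2(G,G')$.
\end{IEEEproof}

\section{Exact Minimax Robust Tests for Divergence Neighborhoods}\label{sec:div}
Let $F_0,F_1$ be equivalent nominal distributions whose likelihood ratio $l=f_1/f_0$ satisfies
\begin{equation}\label{eq:L}
1/L\le l\le L
\end{equation}
for some $L<\infty$, and take $\mu=F_0$. Let $\phi$ be twice continuously differentiable on $(0,\infty)$, with $\phi''>0$ and $\phi(1)=\phi'(1)=0$. Set $\phi(0)=\phi(0+)\le\infty$. For $\epsilon_0,\epsilon_1>0$ define
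\begin{equation}\label{eq:balls}
\cG_j=\{G:D_\phi(G,F_j)\le\epsilon_j\},\qquad D_\phi(G,F_j)=\int\phi(g/f_j)f_j\,d\mu.
\end{equation}
This covers the KL-divergence in either direction, the squared Hellinger distance, the $\chi^2$-divergence, and all $\alpha$- and symmetrized $\alpha$-divergences. Condition \eqref{eq:L} holds for nominals with a common finite support, for shifts of the Laplace, logistic and Student densities, and for Gaussian shifts observed through a saturating sensor.

\begin{thm}[Exact LFDs for divergence neighborhoods]\label{thm:div}
Let \eqref{eq:L} hold and let the classes \eqref{eq:balls} be disjoint. For any fixed priors there is $n_0$ such that a saddle point exists for every $n\ge n_0$. Its LFDs are unique and satisfy \eqref{eq:rate}, where $(\bar G_0,\bar G_1)$ is the AMR pair at $t=0$.

If $l$ is not a.e.\ confined to a finite set, then for each compact $T'\subset T$ a single $n_0$ gives existence and uniqueness for all priors with $t_n\in T'$.
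\end{thm}
\begin{IEEEproof}
The two assumptions are verified in Lemmas~\ref{lem:bounded} and~\ref{lem:curved} below. If $\bar X$ is not lattice, Theorem~\ref{thm:main} applies. If $\bar X$ is lattice, then it takes finitely many values because it is bounded, and so does $l$ by Lemma~\ref{lem:curved}. Appendix~\ref{app:lattice} shows that Lemma~\ref{lem:tangent} then remains valid for fixed priors. That lemma was the only place where the proof of Theorem~\ref{thm:main} used the nonlattice condition, so the first claim follows.

If $l$ is not confined to a finite set, Theorem~\ref{thm:main} applies at every $t\in T$. Finitely many of the resulting intervals cover $T'$.
\end{IEEEproof}

\begin{lem}\label{lem:bounded}
In the setting of Theorem~\ref{thm:div}, Assumption~\ref{asm:bounded} holds with $M=L^5$.
\end{lem}
\begin{IEEEproof}
The classes are convex, and they are closed by Fatou's lemma. Given $(G_0,G_1)\in\cG_0\times\cG_1$, consider the bands of densities between $g_j^L=\min\{f_j,g_j\}$ and $g_j^U=\max\{f_j,g_j\}$. They are contained in $\cG_j$, since $\phi$ decreases on $[0,1]$ and increases on $[1,\infty)$. Two disjoint bands contain a pair that is harder than all their other pairs \cite{kassam,bands}.\footnote{The instance needed here also follows from \cite[Theorem~4.1]{hs}. Map $\Omega$ to $\mathbb R^3$ by $(f_1,g_0,g_1)$ and use the $2$-alternating capacities $A\mapsto G_j^L(A)+\min\{(G_j^U-G_j^L)(A),\,1-G_j^L(\mathbb R^3)\}$.} That pair is harder than both $(G_0,G_1)$ and $(F_0,F_1)$. Comparing it with $(F_0,F_1)$ in \eqref{eq:harder} at $s=L$ and $s=1/L$ shows that it may be assumed from now on that
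\begin{equation}\label{eq:ratio}
g_0/L\le g_1\le Lg_0.
\end{equation}

By continuity there is $\alpha\in[L^{-4},1]$ for which $g_0'=\min\{\max\{g_0,\alpha\},L^4\alpha\}$ integrates to one. Consider the following Markov kernel. A point $y$ with $g_0(y)>L^4\alpha$ is replaced, with probability $1-L^4\alpha/g_0(y)$, by a draw from the density proportional to $(\alpha-g_0)_+$. All other points are kept. If $g_0'=g_0$, the kernel is the identity.

This kernel maps $G_0$ to $G_0'$. Let $G_1'$ be the image of $G_1$. The new pair is harder by data processing, and it still satisfies \eqref{eq:ratio}. Its densities therefore lie in $[L^{-5},L^5]$. Moreover, $g_j'/f_j\ge L^2\alpha$ where mass was removed, and $g_j'/f_j\le L^2\alpha$ where mass was added. Convexity gives
\[
D_\phi(G_j,F_j)-D_\phi(G_j',F_j)\ge\int\big(\phi'(g_j'/f_j)-\phi'(L^2\alpha)\big)(g_j-g_j')\,d\mu\ge0.
\]
Hence $G_j'\in\cK_j$.
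\end{IEEEproof}

\begin{lem}\label{lem:curved}
In the setting of Theorem~\ref{thm:div}, Assumption~\ref{asm:curved} holds at every $t\in T$, and $l$ is a strictly increasing function of $\bar X$.
\end{lem}
\begin{IEEEproof}
Let $a$ be bounded and let $P\in\cK_j$ maximize $G[a]$ over $\cG_j$. Since $F_j$ is strictly feasible, there is a multiplier $\lambda\ge0$ such that $P$ maximizes $G[a]-\lambda D_\phi(G,F_j)$ over all distributions of finite divergence, and $\lambda(D_\phi(P,F_j)-\epsilon_j)=0$. Bounded perturbations of $p$ with integral zero give
\begin{equation}\label{eq:kkt}
a=\lambda\phi'(p/f_j)+c
\end{equation}
for a constant $c$. The function $\phi'(p/f_j)$ is bounded uniformly over $P\in\cK_j$, and $\bar a_j$ is not constant. Hence $\lambda\ge\lambda_*>0$ for all $a$ in a small $L^1$-neighborhood of $\bar a_j$.

There is $c_*>0$ such that, for $x\in[1/(ML),ML]$ and all $y\ge0$,
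\[
\phi(y)-\phi(x)-\phi'(x)(y-x)\ge c_*(\sqrt y-\sqrt x)^2.
\]
Indeed, the left side grows quadratically near $y=x$ and, by convexity, at least linearly further away. Integrating and using \eqref{eq:kkt} gives, for $G\in\cG_j$,
\[
P[a]-G[a]\ge\lambda\big(D_\phi(P,F_j)-D_\phi(G,F_j)+c_*H^2(G,P)\big)\ge\lambda_*c_*H^2(G,P).
\]

Finally, \eqref{eq:kkt} with $a=\bar a_j$ shows that $\bar g_0/f_0$ is a nondecreasing and $\bar g_1/f_1$ a nonincreasing function of $\bar X$. The last claim follows from
\begin{equation}\label{eq:mono}
\log l=\bar X+t+\log(\bar g_0/f_0)-\log(\bar g_1/f_1).
\end{equation}
\end{IEEEproof}

\begin{rem}[Absence of an FMR pair]\label{rem:nofmr}
Suppose that these classes admit an FMR pair. Then some pair in $\cK_0\times\cK_1$, with likelihood ratio $\bar l$, maximizes every $D_u$. By \eqref{eq:kkt}, $\bar l^{1/2}$ and $\bar l^{1/4}$ are nonconstant affine functions of the same function. So $\bar l^{1/4}$ satisfies a quadratic equation, and by \eqref{eq:mono} $l$ takes at most two values. In all other cases, Theorem~\ref{thm:div} concerns classes for which the existence hypothesis of \cite[Theorem~II.7]{gul} is false.
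\end{rem}

\begin{rem}[Parametric form of the LFDs]
The rule $\hat\delta$ may be taken symmetric in its arguments. Let $e_j(y)$ be its conditional error probability under $\hat G_{j,n}$ given $Y_1=y$. The saddle point property implies that $\hat G_{j,n}$ maximizes $G[e_j]$ over $\cG_j$, so that
\[
e_j=\lambda_j\phi'(\hat g_{j,n}/f_j)+c_j
\]
by \eqref{eq:kkt}. The AMR pair solves the same equations with $\bar a_j$ in place of $e_j$.
\end{rem}

\section{Flat Uncertainty Classes}\label{sec:flat}
The next result shows that uniqueness of the AMR pair cannot take the place of curvature.

\begin{thm}[Flat boundaries exclude saddle points]\label{thm:flat}
Let $\Omega$ be finite, let the classes be closed, convex and disjoint, and fix the priors. Let $(\bar G_0,\bar G_1)$ satisfy \eqref{eq:amr} at $t=0$, have positive densities, and be the only maximizer of $D_u$. Suppose that $\bar X$ is not lattice and takes at least four values, and that $\cG_0$ coincides with a half-space near $\bar G_0$. Then, for all sufficiently large $n$, there is no saddle point.
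\end{thm}
\begin{IEEEproof}
By \eqref{eq:foc}, the half-space is $\{G:G[\bar a_0]\le1\}$. Suppose that saddle points $(\hat\delta,P_0,P_1)$ exist for infinitely many $n$. Their pairs maximize $B_n$. The first paragraph of Appendix~\ref{app:local} gives $D_u(P_0,P_1)\to\bar D$, so $P_j\to\bar G_j$ by compactness and uniqueness. Define $X_n$ and $S_n$ as before, choose $u_n\to u$ with $P_0[X_ne^{u_nX_n}]=0$, and put $w=e^{u_nX_n}/P_0[e^{u_nX_n}]$.

By Rolle's theorem, a nonzero function $c+e^{ux}q(x)$, with $q$ a polynomial of degree at most two, has at most three zeros. Hence $1,\bar a_0,\bar a_0\bar X,\bar a_0\bar X^2$ are linearly independent. For small fixed $\gamma>0$ there is thus a convergent sequence of signed measures $Z_n$ with
\[
Z_n[1]=Z_n[\bar a_0]=Z_n[wX_n]=0,\qquad Z_n[wX_n^2]=\gamma,
\]
such that $G_\pm=P_0\pm Z_n$ belong to $\cG_0$ and have positive limits. Note that $z_n=Z_n[w]\to0$.

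Under $wG_\pm/(1\pm z_n)$, the variable $X_n$ has mean zero and a nonlattice limit law with variance $\sigma^2\pm\gamma$. Also $\ind\{S_n>0\}\le\hat\delta\le\ind\{S_n\ge0\}$. Lemma~\ref{lem:llt}(b), applied to $e^{-u_ns}\ind\{s>0\}$ and $e^{-u_ns}\ind\{s\ge0\}$, yields
\[
\frac{G_\pm^n[\hat\delta]}{P_0^n[\hat\delta]}=(1\pm z_n)^n\Big(1\pm\frac\gamma{\sigma^2}\Big)^{-1/2}(1+o(1)).
\]
Both ratios are at most one at a saddle point, which forces $z_n=O(1/n)$. Their product then tends to $(1-\gamma^2/\sigma^4)^{-1/2}>1$, a contradiction.
\end{IEEEproof}

For example, let $\bar G_0$ be uniform on $\{1,2,3,4\}$, let $\bar G_1(\{k\})=k/10$, and let $u$ minimize $D_u(\bar G_0,\bar G_1)$. With $h(k)=k^u-1$, consider a moment class against a simple alternative,
\begin{equation}\label{eq:example}
\cG_0=\{G:G[h]\le\bar G_0[h]\},\qquad\cG_1=\{\bar G_1\}.
\end{equation}
The first inequality in \eqref{eq:growth} and its equality case show that $(\bar G_0,\bar G_1)$ is the only maximizer of $D_u$. Since $\log3/\log2$ is irrational, Theorem~\ref{thm:flat} applies. It still applies if $\cG_0$ is restricted to $\min_kG(\{k\})\ge1/8$. In that case every hypothesis of Theorem~\ref{thm:main} other than curvature holds.

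\begin{kor}\label{kor:n0}
Fix the priors. For every sufficiently large $n$ there are two disjoint KL neighborhoods of positive nominals on four letters that admit no saddle point at sample size $n$. Thus $n_0$ in Theorem~\ref{thm:div} must depend on the classes.
\end{kor}
\begin{IEEEproof}
Fix $n$ so large that \eqref{eq:example} has no saddle point. The two sides of \eqref{eq:value} then differ. Let $F_0(\{k\})\propto e^{-Nh(k)}$, $\epsilon_0=N\bar G_0[h]$, $F_1=\bar G_1$ and $\epsilon_1=1/N$. Since $\min h=0$,
\[
|D_{\rm KL}(G,F_0)-NG[h]|\le\log4\qquad\text{for all }G.
\]
Hence the neighborhoods converge to \eqref{eq:example} in Hausdorff distance as $N\to\infty$. Both sides of \eqref{eq:value} are continuous under this convergence, because $\|G^n-G'^n\|\le n\|G-G'\|$. They therefore differ for large $N$.
\end{IEEEproof}

\section{Conclusion}\label{sec:concl}
Stochastic ordering is not needed for a likelihood ratio test to be exactly minimax with many observations. For the curved classes considered here, exact LFDs exist at every large sample size, and for fixed priors their product measures merge with those of the asymptotic solution. For flat classes, exact LFDs can fail to exist at every large sample size.

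Two questions are not settled. The proof gives no explicit value of $n_0$. It also uses boundedness, so divergence neighborhoods of nominals with an unbounded log-likelihood ratio, such as untruncated Gaussian shifts, are not covered.

\appendices
\section{A Local Limit Lemma}\label{app:llt}
The classical local limit theorems \cite{stone,petrov} are needed for measures that are slightly complex. The usual Fourier proof is adapted below.

\begin{lem}\label{lem:llt}
Let $\nu$ be a probability measure on $[-K,K]$ with mean zero and variance $\sigma^2>0$. Let $\nu_n$ be complex measures on $[-K,K]$ with $\nu_n(\mathbb R)=1$, $\|\nu_n\|=1+O(1/n)$ and $\nu_n\to\nu$ weakly. Put $\beta_n=\sqrt n\int x\,d\nu_n/\sigma$. Let the functions $\Phi_n$ have total variation at most $C$ and satisfy $|\Phi_n(s)|\le Ce^{-|s|/C}$.
\begin{itemize}
\item[(a)] $\int\Phi_n\,d\nu_n^{*n}=O(n^{-1/2})$.
\item[(b)] If $\nu$ is not lattice, then
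\[
\sigma\sqrt{2\pi n}\int\Phi_n\,d\nu_n^{*n}=e^{-\beta_n^2/2}\int\Phi_n(s)\,ds+o(1).
\]
\item[(c)] If $\nu$ has maximal span $\tau$, and $\nu$ and all $\nu_n$ are carried by $x_0+\tau\mathbb Z$, then uniformly in $s\in nx_0+\tau\mathbb Z$,
\[
\sigma\sqrt{2\pi n}\,\nu_n^{*n}(\{s\})=\tau\exp\Big\{-\frac12\Big(\beta_n-\frac s{\sigma\sqrt n}\Big)^2\Big\}+o(1).
\]
\end{itemize}
\end{lem}
\begin{IEEEproof}
Write $d\nu_n=e^{i\vartheta}d|\nu_n|$. Then $\int(1-\cos\vartheta)\,d|\nu_n|=\|\nu_n\|-1=O(1/n)$, and the Cauchy--Schwarz inequality gives $\|\nu_n-|\nu_n|\|=O(n^{-1/2})$. Thus $|\nu_n|\to\nu$ weakly and $\operatorname{Im}\beta_n=O(1)$.

Let $\tilde\nu_n(\xi)=\int e^{i\xi x}d\nu_n$. From $1-\cos(x_1+x_2+x_3)\le3\sum_k(1-\cos x_k)$,
\begin{align*}
\|\nu_n\|^2-|\tilde\nu_n(\xi)|^2
&=\iint\big[1-\cos\big(\xi(x-y)+\vartheta(x)-\vartheta(y)\big)\big]\,d|\nu_n|\,d|\nu_n|\\
&\ge\frac13\iint\big[1-\cos(\xi(x-y))\big]\,d|\nu_n|\,d|\nu_n|-O(1/n).
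\end{align*}
Fix $\Xi$ such that $|\tilde\nu(\xi)|<1$ for $0<|\xi|\le\Xi$. For large $n$, the last double integral is at least a positive constant times $\xi^2$ on $[-\Xi,\Xi]$. Near zero this follows from $\sigma^2>0$, and elsewhere from uniform convergence. Hence $|\tilde\nu_n(\xi)|^n\le C'e^{-c'n\xi^2}$ on this interval.

For fixed $\xi$, Taylor expansion of $\log\tilde\nu_n$ gives $\tilde\nu_n(\xi/\sqrt n)^n=e^{i\sigma\beta_n\xi-\sigma^2\xi^2/2}+o(1)$. By dominated convergence,
\begin{equation}\label{eq:fourier}
\int\Big|\ind\{|\xi|\le\Xi\sqrt n\}\,\tilde\nu_n(\xi/\sqrt n)^n-e^{i\sigma\beta_n\xi-\sigma^2\xi^2/2}\Big|\,d\xi\to0.
\end{equation}
Part (c) follows by Fourier inversion with $\Xi=\pi/\tau$.

Esseen's concentration inequality \cite[Chapter~III]{petrov} states that a probability measure $Q$ gives each interval of length $1/\Xi$ a mass of at most an absolute constant times $\Xi^{-1}\int_{-\Xi}^\Xi|\tilde Q|\,d\xi$. Combining it with \eqref{eq:fourier} for $|\nu_n|/\|\nu_n\|$ yields
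\begin{equation}\label{eq:conc}
\limsup_n\sqrt n\,\sup_s|\nu_n|^{*n}([s,s+1/\Xi])\le C''/\Xi,
\end{equation}
where $C''$ does not depend on $\Xi$. Summing over intervals proves (a).

In case (b) every $\Xi$ is allowed. Let $k$ be the probability density proportional to $(\sin(x/4)/x)^4$, whose Fourier transform vanishes outside $[-1,1]$, and let $k_\Xi(x)=\Xi k(\Xi x)$. The Fourier transforms of $\Phi_n*k_\Xi$ are uniformly bounded, equicontinuous and supported in $[-\Xi,\Xi]$. Parseval's formula and \eqref{eq:fourier} therefore give (b) with $\Phi_n*k_\Xi$ in place of $\Phi_n$. These two functions have the same integral.

Partition $\mathbb R$ into intervals $I$ of length $1/\Xi$. The bound on the variation gives
\[
\sum_I\sup_I|\Phi_n-\Phi_n*k_\Xi|\le C\int(|x|+2)k(x)\,dx.
\]
By \eqref{eq:conc}, the smoothing changes the left side of (b) by $O(1/\Xi)$ in the limit $n\to\infty$. Letting $\Xi\to\infty$ completes the proof.
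\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:local}}\label{app:local}
Put $\bar S_n=\sum_k\bar X(Y_k)-n(t_n-t)$ and $\Gamma=\pi_0^{1-u}\pi_1^u\bar D^n$. Then
\begin{equation}\label{eq:tilt}
\pi_j\bar g_j^{\otimes n}=\Gamma e^{(j-u)\bar S_n}\bar r^{\otimes n}.
\end{equation}
Jensen's inequality and \eqref{eq:foc} give $B_n(\bar G_0,\bar G_1)\ge\Gamma\exp(-\bar R^n[|\bar S_n|])=\Gamma e^{-o(n)}$. On the other hand,
\[
B_n(\bar G_0,\bar G_1)\le e\,B_n(P_0,P_1)\le e\,\pi_0^{1-u}\pi_1^uD_u(P_0,P_1)^n.
\]
Hence $D_u(P_0,P_1)\to\bar D$.

The first claim now follows from \eqref{eq:growth}. For the second, let $n(t_n-t)$ be bounded and put
\[
\bar E_j(G)=\pi_jG^n[\chi_j(\bar S_n)]=\Gamma\,(\bar a_jG)^n\big[e^{(j-u)\bar S_n}\chi_j(\bar S_n)\big].
\]
Apply Lemma~\ref{lem:llt}(b) or (c) to the law of $\bar X$, absorbing the bounded shift into $\Phi_n$. Under $\bar R$ one has $\beta_n=0$, so $\bar E_j(\bar G_j)\asymp\Gamma n^{-1/2}$. Under $\bar a_jP_j/P_j[\bar a_j]$, which tends to $\bar R$, the number $\beta_n$ is real and the Gaussian factor is at most one. With Assumption~\ref{asm:curved} this gives
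\[
\frac{\bar E_j(P_j)}{\bar E_j(\bar G_j)}\le(1+o(1))P_j[\bar a_j]^n\le(1+o(1))e^{-\kappa nH^2(P_j,\bar G_j)}.
\]
By \eqref{eq:smooth} and the choice of $(P_0,P_1)$,
\[
\sum_j\bar E_j(\bar G_j)=B_n^{\varepsilon_n}(\bar G_0,\bar G_1)\le B_n^{\varepsilon_n}(P_0,P_1)\le\sum_j\bar E_j(P_j).
\]
The two terms on the left have the same order, so $nH^2(P_j,\bar G_j)\to0$ for both $j$.

\section{Proof of Lemma~\ref{lem:tangent}}\label{app:tangent}
The functions $X_n$ are uniformly bounded and converge to $\bar X$ in $L^2(\mu)$ by Lemma~\ref{lem:local}. By strict convexity, the minimizer $u_n$ of $v\mapsto P_0[e^{vX_n}]$ tends to $u$. Let $R_n$ be the distribution with density proportional to $p_0e^{u_nX_n}$. Then $R_n[X_n]=0$. Fix $j$ and put
\[
w=\frac{r_n}{p_j},\qquad b=\frac{a_j}w,\qquad\Phi_n(s)=e^{(j-u_n)s}\chi_j(s),\qquad A(Q)=Q^n[\Phi_n(S_n)]
\]
for complex measures $Q$. The functions $w$ are uniformly bounded and tend to $\bar a_j$ in $L^1(\mu)$. The functions $\Phi_n$ satisfy the conditions of Lemma~\ref{lem:llt}. As in \eqref{eq:tilt},
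\begin{equation}\label{eq:EA}
E_j(G)=\Gamma_nA(wG),\qquad b(y)=\frac{R_n^n[\Phi_n(S_n)\mid Y_1=y]}{A(R_n)},
\end{equation}
where $\Gamma_n$ depends on neither $j$ nor $G$.

For a sequence of distributions $R_n'\ne R_n$, write
\[
\Delta_n=R_n'-R_n,\quad d_n=H(R_n',R_n),\quad\zeta_n=\sqrt n\,d_n,\quad
\psi_n(\zeta)=\frac{A(R_n+\zeta\Delta_n/\zeta_n)}{A(R_n)}.
\]
The polynomial $\psi_n$ satisfies
\begin{equation}\label{eq:psi}
\psi_n(0)=1,\qquad\psi_n(\zeta_n)=\frac{A(R_n')}{A(R_n)},\qquad\zeta_n\psi_n'(0)=n\Delta_n[b].
\end{equation}

\emph{Step 1: Three limit properties.} It is first shown that:
\begin{itemize}
\item[(P1)] $A(R_n)\asymp n^{-1/2}$.
\item[(P2)] $\|b-1\|_\infty\to0$.
\item[(P3)] Whenever $\zeta_n$ is bounded, there are bounded $\omega_n\ge0$ such that $\psi_n(\zeta)-e^{-\omega_n\zeta^2}\to0$ locally uniformly in $\zeta\in\mathbb C$.
\end{itemize}
Property (P1) is Lemma~\ref{lem:llt}(b) with $\beta_n=0$. Applying the same result to $n-1$ summands and to $\Phi_n(x_n+\cdot)$, for an arbitrary bounded sequence $x_n$, gives (P2).

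For (P3), let $h=r_n'/r_n-1$. One has $\min\{h^2,|h|\}\le6(\sqrt{1+h}-1)^2$. Also $|1+x|\le1+\operatorname{Re}x+\min\{|x|^2/2,2|x|\}$ for complex $x$. With $z=\zeta/\zeta_n$ and $R_n[h]=0$, these inequalities give
\[
\|R_n+z\Delta_n\|\le1+(3|z|^2+12|z|)d_n^2=1+\frac{3|\zeta|^2+12|\zeta|\zeta_n}n.
\]
Moreover $\|z\Delta_n\|\le2|\zeta|/\sqrt n$. Along any bounded sequence of values of $\zeta$, Lemma~\ref{lem:llt}(b) thus applies to the image of $R_n+z\Delta_n$ under $X_n$, with $\beta_n=\zeta\Delta_n[X_n]/(\sigma d_n)$. This is (P3) with $\omega_n=\Delta_n[X_n]^2/(2\sigma^2d_n^2)$.

The remaining steps use only (P1)--(P3) and Lemma~\ref{lem:llt}(a). In particular, they do not use the nonlattice condition.

\emph{Step 2: For large $n$, $\sqrt n\,\|b-1\|_{L^2(R_n)}<1$.} Suppose that this fails along a subsequence. Put $h=(b-1)/(\sqrt n\,\|b-1\|_{L^2(R_n)})$. Then $R_n[h]=0$, and $\|h\|_\infty\to0$ by (P2). So $R_n'=(1+h)R_n$ is a distribution with $0<\zeta_n\le1$. By (P3) and Cauchy's formula, $\psi_n'(0)\to0$. But \eqref{eq:psi} gives $\zeta_n\psi_n'(0)=\sqrt n\,\|b-1\|_{L^2(R_n)}\ge1$, a contradiction.

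\emph{Step 3: For every sequence $R_n'$,}
\begin{equation}\label{eq:step3}
\log\frac{A(R_n')}{A(R_n)}\le n\Delta_n[b]+o(\zeta_n^2).
\end{equation}
By passing to subsequences, it may be assumed that $d_n$ converges and that $\zeta_n$ is either bounded or tends to infinity.

Let $\zeta_n$ be bounded. By (P3) and Cauchy's formula, $(\log\psi_n)''=-2\omega_n+o(1)\le o(1)$ uniformly on bounded real intervals. Taylor's theorem on $[0,\zeta_n]$ and \eqref{eq:psi} give \eqref{eq:step3}. This holds however fast $\zeta_n$ may tend to zero.

Let $\zeta_n\to\infty$. Write $r_n'-r_n=2\sqrt{r_n}(\sqrt{r_n'}-\sqrt{r_n})+(\sqrt{r_n'}-\sqrt{r_n})^2$. Since $\Delta_n[b]=\Delta_n[b-1]$, Step~2 and (P2) give
\[
n|\Delta_n[b]|\le2\zeta_n+\zeta_n^2\|b-1\|_\infty=o(\zeta_n^2).
\]
If $d_n\to0$, the left side of \eqref{eq:step3} is bounded above, by Lemma~\ref{lem:llt}(a) and (P1). Otherwise $\zeta_n^2\asymp n$, and the left side is at most $O(\log n)$ because $\Phi_n$ is bounded. In both cases \eqref{eq:step3} follows.

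\emph{Step 4: Conclusion.} One has $R_n'[b]=1+\Delta_n[b]$ and $|\Delta_n[b]|\le2d_n\|b-1\|_\infty$. Hence $n\Delta_n[b]=n\log R_n'[b]+o(\zeta_n^2)$. As the sequence $R_n'$ was arbitrary, there are $\gamma_n'\ge0$ tending to zero such that, for large $n$ and every distribution $R'$,
\[
A(R')\le A(R_n)\,R'[b]^n\exp\{\gamma_n'nH^2(R',R_n)\}.
\]
Take $R'=wG/G[w]$ and multiply by $\Gamma_nG[w]^n$. Since $G[w]R'[b]=G[a_j]$ and $H(R',R_n)\le2\|w\|_\infty^{1/2}H(G,P_j)$, this proves \eqref{eq:tangent}. Finally, $a_j=wb\to\bar a_j$ by (P2), and $E_0(P_0)\asymp E_1(P_1)$ by (P1) and \eqref{eq:EA}.

\section{The Lattice Case of Theorem~\ref{thm:div}}\label{app:lattice}
Let the priors be fixed, $t=0$, and let $\bar X$ have maximal span $\tau$. It suffices to prove (P1)--(P3) of Appendix~\ref{app:tangent}, whose notation is kept, and it is enough to do so along a further subsequence of any given subsequence. The difficulty is that one lattice layer may lie at the threshold and carry a fixed fraction of the error. It will be shown that the test is asymptotically constant on this layer.

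\emph{Step 1: Reduction to a finite alphabet.} The function $a_0$ is nondecreasing and $a_1$ is nonincreasing in $X_n$. By symmetry of the coordinates, $P_0[a_0X_n]\ge0$ and $P_1[a_1X_n]\le\varepsilon_n/n$. In contrast, $P_0[X_n]$ has a negative and $P_1[X_n]$ a positive limit. So neither $a_j$ is constant for large $n$, and \eqref{eq:stat} and \eqref{eq:kkt} give
\begin{equation}\label{eq:kktn}
a_j=\lambda_{j,n}\phi'(p_j/f_j)+c_{j,n},\qquad\lambda_{j,n}>0.
\end{equation}
As in \eqref{eq:mono}, $l$ is then a strictly increasing function of $X_n$. Thus $X_n$, $p_j$ and $b$ are functions of $l$, and $A(Q)$ depends only on the image of $Q$ under $l$.

All functions are now regarded as vectors on the finite set of values of $l$, with inner product $\langle h,h'\rangle=\bar R[hh']$. By Lemma~\ref{lem:local} and the implicit function theorem for $u_n$, the differences $p_j-\bar g_j$, $X_n-\bar X$, $r_n-\bar r$ and $w-\bar a_j$ are all $o(n^{-1/2})$.

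\emph{Step 2: The limit of $A$.} Decompose
\[
X_n=\alpha_n+\theta_n\bar X+\rho_nv_n,
\]
where $\rho_n\ge0$ and $v_n$ is a unit vector orthogonal to $1$ and $\bar X$. If there are only two letters, take $\rho_n=0$ and $v_n=0$. Then $\theta_n\to1$ and $\alpha_n,\rho_n=o(n^{-1/2})$. Accordingly,
\[
S_n=U_n+\sqrt n\rho_nV_n,\qquad U_n=n\alpha_n+\theta_n\sum_k\bar X(Y_k),\qquad V_n=\frac1{\sqrt n}\sum_kv_n(Y_k).
\]
The values of $U_n$ lie among the points $s_{n,i}=s_{n,0}+i\theta_n\tau$, $i\in\mathbb Z$, where $|s_{n,0}|\le\theta_n\tau/2$. Pass to a subsequence along which $v_n\to v$ and $s_{n,0}$ converges. By Helly's theorem it may also be assumed that $x\mapsto\chi_j(s_{n,0}+\sqrt n\rho_nx)$ converges pointwise to a bounded monotone function $\chi$.

For a real vector $h$ let $R_{n,h}=\big(1+(h-R_n[h])/\sqrt n\big)R_n$. For real $\xi$, apply Lemma~\ref{lem:llt}(c) to the law of $\bar X$ under the normalization of $e^{\xi v_n/\sqrt n}R_{n,h}$. Here $\beta_n\to\langle h,\bar X\rangle/\sigma$ and $(s_{n,i}-n\alpha_n)/\theta_n=o(\sqrt n)$. Therefore, for each $i$,
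\[
\sigma\sqrt{2\pi n}\,R_{n,h}^n\big[e^{\xi V_n}\ind\{U_n=s_{n,i}\}\big]\to
\tau\exp\Big\{-\frac{\langle h,\bar X\rangle^2}{2\sigma^2}+\xi\langle h,v\rangle+\frac{\xi^2}2\langle v,v\rangle\Big\},
\]
and the left side is bounded uniformly in $i$ and $n$. In particular, on each layer $V_n$ is asymptotically normal with mean $\langle h,v\rangle$ and variance $\langle v,v\rangle$.

For $i\ne0$, $\Phi_n(s_{n,i}+\sqrt n\rho_nx)$ converges, locally uniformly in $x$, to a limit that does not depend on $x$. Since $\Phi_n(S_n)\le Ce^{-|U_n|/C}e^{|V_n|}$ for some $C$, the layers can be summed by dominated convergence. With $N$ a standard normal variable, this gives
\begin{equation}\label{eq:limit}
\sqrt n\,A(R_{n,h})\to e^{-\langle h,\bar X\rangle^2/(2\sigma^2)}\big(C_0+C_1\mathbb E[\chi(N+\langle h,v\rangle)]\big)
\end{equation}
for constants $C_0,C_1>0$. The case $h=0$ is (P1).

The left side of \eqref{eq:limit} is a polynomial in $h$. For bounded complex $h$ one has $\|R_{n,h}\|=1+O(1/n)$, so these polynomials are locally uniformly bounded by Lemma~\ref{lem:llt}(a). By Vitali's theorem they converge locally uniformly for complex $h$, together with their derivatives. Their logarithmic derivative at zero in the direction $h$ is $\sqrt n\,R_n[(b-1)h]$. Consequently
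\begin{equation}\label{eq:blimit}
\sqrt n\,(b-1)\to C_2\,\mathbb E[N\chi(N)]\,v,\qquad C_2>0,
\end{equation}
which implies (P2).

\emph{Step 3: The function $\chi$ is constant.} This is clear for two letters, so let $v\ne0$. By (P2), $a_j\to\bar a_j$. By \eqref{eq:kkt}, $\phi'(\bar g_j/f_j)$ is a nonconstant affine function of $\bar a_j$. Hence the multipliers in \eqref{eq:kktn} are bounded, and $a_j$ lies within $o(n^{-1/2})$ of the span of $1$ and $\bar a_j$. It follows that $b=a_j/w$ lies within $o(n^{-1/2})$ of the span of $1$ and $1/\bar a_j$. The limit in \eqref{eq:blimit} therefore belongs to the latter span.

The function $1/\bar a_j$ is strictly monotone in $\bar X$, so its covariance with $\bar X$ is nonzero. The only vector in this span that is orthogonal to both $1$ and $\bar X$ is thus zero. Hence $\mathbb E[N\chi(N)]=0$, and the monotone function $\chi$ is constant.

It follows that $A(R_{n,h})/A(R_n)\to e^{-\langle h,\bar X\rangle^2/(2\sigma^2)}$ locally uniformly for complex $h$, where the inner product is extended bilinearly. In (P3), the image of $\Delta_n/d_n$ under $l$ has the form $h_nR_n$ with $R_n[h_n]=0$. The vectors $h_n$ are bounded because $\|\Delta_n\|\le2d_n$. Since $\psi_n(\zeta)=A(R_{n,\zeta h_n})/A(R_n)$, property (P3) holds with $\omega_n=\langle h_n,\bar X\rangle^2/(2\sigma^2)$.

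\end{document}
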